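# The price of single-qubit measurements in quantum circuit tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies are needed to certify or learn the $n$-qubit output state of a quantum circuit. Copies are measured one at a time by projective single-qubit measurements, with the order and the bases chosen adaptively. Circuits consist of arbitrary two-qubit gates and may use clean ancillas. For every $\eta>0$, all large $n$ and every sufficiently small infidelity $\varepsilon$, we show that some state with a polynomial-size circuit requires $n^{1-\eta}/\varepsilon$ copies to certify. The $\mathcal O(n/\varepsilon)$-copy protocol of Gupta, He and O'Donnell therefore has the optimal exponent. When $\gamma$ is a sufficiently large polynomial in $n$, learning the output of a $\gamma$-gate circuit requires $n^{1-\eta}\gamma/\varepsilon$ copies, and $\mathcal O(n\gamma\log(\gamma/\varepsilon)/\varepsilon)$ suffice. For both tasks, giving up entangled measurements costs a factor of almost $n$.

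## 1. Introduction

The amount of data needed to learn a class of functions is governed by the capacity of the class. Aaronson (2007) applied this principle to quantum states. Caro and Datta (2020) applied it to quantum circuits, by bounding the pseudo-dimension of their outcome probabilities under product measurements. They concluded that polynomially many examples suffice to predict these probabilities within an additive margin.

An experimenter usually wants more. Individual outcome probabilities are often exponentially small, so additive predictions need not say much about the state. The natural goal is high fidelity, reached from single measurement outcomes. With entangled measurements, capacity still gives the answer: the cost is nearly linear in the number of gates (Zhao et al. 2024). Does it also give the answer when the qubits are measured individually?

We show that it does not, even if every measurement may depend on all earlier outcomes. There is an additional factor $n^{1-o(1)}$, and it is already present in the simpler task of checking that a known state has been prepared.

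The reason is a form of unavoidable decoherence. We construct a superposition over the values of a hidden vector with almost $n$ coordinates. However the qubits are measured, the outcomes determine this vector up to polylogarithmic Euclidean error. Phases that vary slowly with the vector then become almost invisible.

### 1.1. Related Work

Zhao et al. (2024) learn the output of a $\gamma$-gate circuit to infidelity $\varepsilon$ from $\widetilde{\Theta}(\gamma/\varepsilon)$ copies, using entangled measurements. Their upper bound uses a covering net and also applies to circuits with clean ancillas. For the class of all pure states, Grewal et al. (2026) show that $\widetilde{\mathcal O}(2^n/\varepsilon)$ copies suffice with Pauli measurements, where the tilde hides powers of $n$.

Huang, Preskill and Soleimanifar (2024) certify almost all pure states with single-qubit measurements. Typical states need far fewer than $n$ copies (Coladangelo et al. 2026; Cao and Bai 2026).

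The closest work is that of Gupta, He and O'Donnell (2025), who certify every pure state with $\mathcal O(n/\varepsilon)$ copies. For fully adaptive protocols they record the lower bound $\Omega(1/\varepsilon)$ and ask whether their dependence on $n$ is necessary. They also prove an exponential lower bound for protocols with little adaptivity. That proof, like ours, uses a superposition that is dephased by the measurement. Full adaptivity is harder to handle, because it can preserve the coherence between any two chosen states (Walgate et al. 2000).

Two further ideas are borrowed. Locating a parameter through phases of increasing frequency comes from phase estimation (Kitaev 1995). Tracking a posterior covariance under adaptive linear observations comes from stochastic localization (Eldan 2013).

### 1.2. Overview of Results

All statements concern the measurement model of Sec. 2.1, any fixed $\eta>0$, large $n$ and sufficiently small $\varepsilon$.

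**Theorem (Forced estimation, informal; Theorem 3.1).** A standard Gaussian vector with $n^{1-\eta}$ coordinates can be encoded in a mixed $n$-qubit state so that every adaptive single-qubit measurement reveals it up to Euclidean error $\mathrm{polylog}(n)$.

**Theorem (Certification, informal; Theorem 4.2).** Some state with a polynomial-size circuit needs $n^{1-\eta}/\varepsilon$ copies to certify.

**Theorem (Learnability, informal; Theorem 4.3).** If $\gamma$ is a sufficiently large polynomial in $n$, learning the output of a $\gamma$-gate circuit with clean ancillas needs $n^{1-\eta}\gamma/\varepsilon$ copies.

Sec. 2 fixes the model and the tools. Sec. 3 proves the first theorem, and Sec. 4 derives the other two. Sec. 5 lists open problems. The lower bounds are the contribution of this paper. To show that the last one is sharp, the Appendix adapts the protocol of Gupta, He and O'Donnell to learning.

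## 2. Preliminaries

### 2.1. Quantum Circuits and Measurements

A state has a *circuit of size $\gamma$* if at most $\gamma$ arbitrary two-qubit unitaries prepare it from $|0\cdots0\rangle$. Ancillas may be used if they start and end in $|0\rangle$. The *infidelity* of two pure states is $1-|\langle\psi|\psi'\rangle|^2$.

An *adaptive basis* is a decision tree that measures each qubit once, in an orthonormal basis. The next qubit and its basis may depend on all previous outcomes. A *single-qubit protocol* measures $T$ copies one after another, each in an adaptive basis chosen from the earlier outcomes and private randomness. Classical computation is unrestricted.

### 2.2. Tools from Probability

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{sd}$ for the standard deviation. We use five known facts.

**(F1)** Let $x$ have density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq M\succ0$. Then $\operatorname{Var}F(x)\le\mathbb E[\nabla F^{\mathsf T}M^{-1}\nabla F]$. Moreover, $w\cdot x$ is subgaussian about its mean with variance proxy $w^{\mathsf T}M^{-1}w$.

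**(F2)** If $\nabla^2U\succeq I/2$ and $|\nabla U-\nabla U'|\le D$ on $\mathbb R^N$, the two corresponding laws have a coupling with $\mathbb E|x-x'|^2\le4D^2$.

These follow from the Brascamp–Lieb, log-Sobolev and Talagrand inequalities (see Bakry et al. 2014).

**(F3)** If $\|\nabla^2U-I\|\le a\le1/2$ on $\mathbb R^N$, the corresponding law is the image of the standard Gaussian under a map whose Jacobian is within $a$ of $I$. This is the contraction theorem of Caffarelli (2000), applied to the optimal transport map and its inverse (see Chewi and Pooladian 2023).

**(F4)** Let $X_b$ be symmetric $L\times L$ martingale differences with $X_b^2\preceq Y_b$ for fixed $Y_b$. Then $\mathbb P[\|\sum X_b\|\ge t]\le2L\exp(-t^2/(8\|\sum Y_b\|))$ (Tropp 2012).

**(F5)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001).

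For distributions $P,Q$ let $\mathrm{BC}(P,Q)=\sum_z\sqrt{P(z)Q(z)}$, and let $\mathrm{TV}$ denote total variation distance.

**Lemma 2.1.** *Let $P,Q$ be laws of a sequence of observations, and let $\mathrm{BC}_t$ be the coefficient of their conditional laws at step $t$, given the past. Then*
$$\mathrm{TV}(P,Q)\le0.1+1000\;\mathbb E_P\sum_t(1-\mathrm{BC}_t).$$

**Proof:** Put $a=10^{-3}$, and stop just before the first step $t$ with $\sum_{u\le t}(1-\mathrm{BC}_u)>a$. Let $Q'$ follow $Q$ until then and $P$ afterwards. Backward induction gives $\mathrm{BC}(P,Q')\ge1-a$, so $\mathrm{TV}(P,Q')\le\sqrt{2a}$. Also $\mathrm{TV}(Q,Q')\le Q'(\text{stop})\le P(\text{stop})+\sqrt{2a}$. Now apply Markov's inequality. ∎

## 3. States That Every Measurement Learns

Fix $0<\eta\le1/100$ and let $n$ be large. Put
$$\ell=\ln n,\qquad\beta=n^{-\eta},\qquad N=\lfloor\beta^2n\rfloor,\qquad L=\lfloor\beta^8n\rfloor .$$
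We write $X\lesssim Y$ if $X\le\ell^{\mathcal O(1)}Y$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Implicit constants may depend on $\eta$, but all estimates are uniform over adaptive bases.

**Theorem 3.1.** *There is a random pair $(f,\rho)$, with $f$ standard Gaussian in $\mathbb R^L$ and $\rho$ a product of $n$ mixed qubit states, that has the following property. For every adaptive basis, some function $\hat f$ of the first $\lfloor n/\ell^2\rfloor$ outcomes of measuring $\rho$ satisfies $|f-\hat f|\lesssim1$ w.o.p.*

The qubits will depend linearly on an intermediate vector $x\in\mathbb R^N$. The density of $x$ carries faint ripples whose shapes depend on $f$. Finer ripples are more sensitive to $f$, but they remain invisible until the coarser ones have located $f$. This lets us argue by convexity, one scale at a time.

### 3.1. The Construction

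Let $K=\beta^{-1/4}$, and let $S$ be the least integer with $K^S\ge L$. Then $S=\mathcal O(1)$. Define
$$\alpha_k=K^k,\quad\omega_k=\frac{\sqrt{\alpha_k}}{\beta},\quad R_k=\ell^{3k-1},\quad n_0=\Big\lfloor\frac n{\ell^{6S+2}}\Big\rfloor,\quad d=\lceil\ell^2\rceil .$$
The checkpoints are $\tau_0=0$ and $\tau_k=\lfloor\ell^{6k}n_0\rfloor$ for $1\le k\le S$, so that $\tau_S\le n/\ell^2$. Since $\sqrt\beta=K^{-2}$,
$$X\lesssim\sqrt\beta\,\alpha_k\quad\text{implies}\quad X=o(\alpha_{k-1}).\tag{3.1}$$

**Lemma 3.2.** *There are matrices $A_1,\dots,A_n\in\mathbb R^{3\times N}$ and $B\in\mathbb R^{N\times L}$, with $B^{\mathsf T}B=I$, that satisfy the following.*

*(a) The entries of the $A_j$ are $\mathcal O(\sqrt{\ell/n_0})$, and $\|\sum_{j\in\mathcal J}A_j^{\mathsf T}A_j\|=\mathcal O((N+\ell|\mathcal J|)/n_0)$ for every set $\mathcal J$.*

*(b) If $|\mathcal J|\ge n_0$ and the $e_j\in\mathbb R^3$ are unit vectors, then $\sum_{j\in\mathcal J}A_j^{\mathsf T}e_je_j^{\mathsf T}A_j$ has fewer than $d$ eigenvalues below $|\mathcal J|/(18n_0)$.*

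*(c) For every unit vector $y$ in the range of $B$ and every $w\in[0,1]^N$, we have $\sum_iy_i^2w_i\lesssim(L+\sum_iw_i)/N$.*

**Proof:** Give the $A_j$ independent centered Gaussian entries of variance $1/n_0$. Part (a) follows from Gaussian tails, (F5) and a union bound.

For (b), fix an isometry $W:\mathbb R^d\to\mathbb R^N$. The matrices $\sqrt{n_0}A_jW$ are independent, and each has least singular value below $\sqrt d/2$ with probability $e^{-\Omega(d)}$. This happens for more than $n_0/2$ indices with probability $e^{-\Omega(dn_0)}$. An $n^{-2}$-net of the isometries has size $e^{\mathcal O(Nd\ell)}$, and $N\ell=o(n_0)$. Thus for every $W$, all but $n_0/2$ of these singular values are at least $\sqrt d/3$. The matrix in (b) therefore has trace at least $d|\mathcal J|/(18n_0)$ on every $d$-dimensional subspace.

For (c), take $B=G(G^{\mathsf T}G)^{-1/2}$ with $G$ standard Gaussian. For $w\in\{0,1\}^N$, use (F5) and a union bound. Every other $w$ is a convex combination of these. ∎

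Let $p_0$ be the standard Gaussian density on $\mathbb R$. For $0\le k\le S$ define $p_k(x\,|\,v)=p_0(x)e^{g_k(x,v)}$, where
$$e^{g_k(x,v)}=1+\beta\sum_{s=1}^k\big[\sin(R_sx)\sin(\omega_sv)+\sin(2R_sx)\cos(\omega_sv)\big].$$
The sum is odd in $x$, so $p_k(\cdot\,|\,v)$ is a probability density. For fixed $a,b$,
$$|\partial_x^a\partial_v^bg_k|=\mathcal O(\beta R_k^a\omega_k^b).\tag{3.2}$$

In *model $k$*, draw a standard Gaussian $f\in\mathbb R^L$, put $v=Bf$, and draw independent $x_i\sim p_k(\cdot\,|\,v_i)$ for $1\le i\le N$. Let $\kappa=\ell\sqrt{N/n_0}\lesssim\beta$, and call $x$ *good* if $|A_jx|\le\kappa$ for all $j$. Each $x_i$ has mean $n^{-\omega(1)}$. By (F1), for every $f$, w.o.p. $x$ is good and $|x|\lesssim\sqrt N$.

The pair in Theorem 3.1 comes from model $S$. If $x$ is good, qubit $j$ has Bloch vector $A_jx$. Otherwise $\rho$ is maximally mixed.

It is convenient to alter the Born rule when $x$ is not good. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
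$$\Lambda(t)=-\chi(t/\kappa)\ln(1+t)+(1-\chi(t/\kappa))(-t+t^2/2).$$
Then $\Lambda'(0)=-1$, $\Lambda''=1+\mathcal O(\kappa)$, and $\Lambda^{(a)}=\mathcal O(\kappa^{3-a})$ for $a\ge3$. Hölder's inequality and $\cosh t\le e^{t^2/2}$ give $e^{-\Lambda(t)}+e^{-\Lambda(-t)}\le2$.

Fix an adaptive basis. If step $r$ measures qubit $j$ along the Bloch axis $e$, write $b_r=A_j^{\mathsf T}e$. We let the outcome $\sigma_r=\pm1$ occur with probability $\frac12e^{-\Lambda(\sigma_rb_r\cdot x)}$, and abort with the remaining probability. For good $x$ this is the Born rule, so it suffices to analyze the altered experiment.

A *transcript* $z$ is a sequence of at most $\tau_S$ outcomes without an abort. Let $Z_k(f,z)$ be its probability given $f$ in model $k$, and let
$$J_k(f,z)=-\nabla_f^2\ln Z_k(f,z).$$
Given $f$ and $z$, the density of $x$ is proportional to $e^{-U}$, where
$$U(x)=\tfrac12|x|^2-\sum_ig_k(x_i,v_i)+\sum_r\Lambda(\sigma_rb_r\cdot x).$$
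With $M=I+\sum_rb_rb_r^{\mathsf T}$, Lemma 3.2(a) and (3.2) give
$$M\succeq I,\qquad\|M\|\lesssim1,\qquad\|\nabla^2U(x)-M\|\lesssim\beta\ \text{ for all }x.\tag{3.3}$$

Put $\varphi=\partial_vg_k/\sqrt{\alpha_k}$ and $F_y(x,v)=\sum_iy_i\varphi(x_i,v_i)$. Primes on $\varphi$ denote derivatives in $x$, which are $\lesssim1$ in absolute value. Differentiating $Z_k$ twice gives
$$J_k(f,z)=\mathbb E[H\,|\,f,z]-\alpha_k\Gamma,\tag{3.4}$$
where
$$H=-B^{\mathsf T}\operatorname{diag}\big(\partial_v^2g_k(x_i,v_i)\big)B,\qquad u^{\mathsf T}\Gamma u=\operatorname{Var}(F_{Bu}\,|\,f,z).$$

### 3.2. Bounds for All Transcripts

We first show that the $k$th ripple is invisible at the previous checkpoint.

**Lemma 3.3.** *If $z$ has length $\tau_{k-1}$, then for every $f$,*
$$\left|\frac{Z_k(f,z)}{Z_{k-1}(f,z)}-1\right|\le n^{-\omega(1)},\qquad\|J_k(f,z)-J_{k-1}(f,z)\|=o(1).$$

**Proof:** Fix all coordinates except $x_i$, and consider $\Phi(x_i)=x_i^2/2+\sum_r\Lambda(\sigma_rb_r\cdot x)$. The entry bound in Lemma 3.2(a) gives
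$$1\le\Phi''=\mathcal O(\ell^{6k-5}),\qquad|\Phi^{(a)}|\lesssim N^{-(a-2)/2}\quad(a\ge3).$$
Let $x_*$ minimize $\Phi$, put $\lambda=\Phi''(x_*)$, and fix any constant $D$. Taylor's theorem gives, for $|t|\le\ell$,
$$e^{\Phi(x_*)-\Phi(x_*+t)}=e^{-\lambda t^2/2}\big(P(t)+\mathcal O(n^{-D})\big),$$
where the polynomial $P$ has bounded degree and coefficients. Both the left side and $P(t)e^{-\lambda t^2/2}$ have mass $n^{-\omega(1)}$ outside this interval.

Since $R_k^2/\lambda=\Omega(\ell^3)$, the Fourier transform of $P(t)e^{-\lambda t^2/2}$ is $n^{-\omega(1)}$ at $R_k$ and at $2R_k$. The integral of the left side is $\gtrsim1$. As $D$ is arbitrary and $p_{k-1}\ge p_0/2$, replacing $p_{k-1}$ by $p_k$ in coordinate $i$ changes the integral over $x_i$ by a factor $1\pm n^{-\omega(1)}$. Replacing the coordinates one by one proves the first claim.

The third directional derivatives of $\ln Z_k$ and $\ln Z_{k-1}$ are $n^{\mathcal O(1)}$, because they are polynomials in conditional moments of quantities bounded through (3.2). Second differences with a sufficiently small inverse-polynomial step now give the second claim. ∎

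Next, variances under the posterior can be computed under a Gaussian. From now on $\xi$ is standard Gaussian in $\mathbb R^N$.

**Lemma 3.4.** *Let $U$ and $M$ satisfy (3.3), and let $x$ have density proportional to $e^{-U}$, with mean $\mu$. For every unit vector $y$ in the range of $B$ and all $\mu',v,v'$,*
$$\big|\mathrm{sd}\,F_y(x,v)-\mathrm{sd}\,F_y(\mu'+M^{-1/2}\xi,v')\big|\lesssim\beta+\frac{|\mu-\mu'|+\omega_k|v-v'|}{\sqrt N}.$$
*Both standard deviations are $\lesssim1$.*

**Proof:** The last claim follows from (F1). Applying (F3) to $M^{1/2}x$, we may write $x=\mu+M^{-1/2}\xi+e(\xi)$, where $e$ has mean zero and Lipschitz constant $\lesssim\beta$. By (F1), $\mathbb E|e|^2\lesssim\beta^2N$.

Put $x'=\mu'+M^{-1/2}\xi$ and $D(\xi)=F_y(x,v)-F_y(x',v')$. By (3.2) and Lemma 3.2(c),
$$\begin{aligned}|\nabla D|^2&\lesssim\beta^2+\sum_iy_i^2\min\{1,\,(x_i-x_i')^2+\omega_k^2(v_i-v_i')^2\}\\&\lesssim\beta^2+\frac{L+|x-x'|^2+\omega_k^2|v-v'|^2}{N}.\end{aligned}$$
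The difference of the standard deviations is at most $\mathrm{sd}\,D\le(\mathbb E|\nabla D|^2)^{1/2}$. ∎

**Lemma 3.5.** *If $|f-f'|^2\lesssim L/\alpha_{k-1}$, then $\|J_k(f,z)-J_k(f',z)\|=o(\alpha_{k-1})$ for every transcript $z$.*

**Proof:** Put $v'=Bf'$. Then $\omega_k^2|v-v'|^2\lesssim KL/\beta^2\lesssim\beta^3N$. The gradients of the two posterior potentials differ by $\lesssim\beta\omega_k|v-v'|$. By (F2), the posteriors have a coupling with $\mathbb E|x-x'|^2\lesssim\beta^3N$. They share the matrix $M$, so Lemma 3.4 shows that the two matrices $\Gamma$ differ by $\lesssim\beta$ in norm.

For the other term in (3.4), let $y=Bu$ be a unit vector and recall that $\beta\omega_k^2=\alpha_k/\beta$. The two values of $u^{\mathsf T}\mathbb E[H\,|\,\cdot\,,z]u$ differ by
$$\lesssim\frac{\alpha_k}\beta\,\mathbb E\sum_iy_i^2\min\{1,\,|x_i-x_i'|+\omega_k|v_i-v_i'|\}\lesssim\frac{\alpha_k}\beta\sqrt{\frac{L+\beta^3N}N}\lesssim\sqrt\beta\,\alpha_k .$$
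The middle step uses Cauchy–Schwarz and Lemma 3.2(c). Conclude with (3.1). ∎

### 3.3. Bounds for Typical Transcripts

The next lemma limits what adaptivity can achieve. It can withhold information in a few directions, but it cannot undo information already gained.

**Lemma 3.6.** *Fix $f$ and run model $k$ for $\tau_k$ steps. Let $z$ be the transcript and $z^-$ its prefix of length $\tau_{k-1}$. W.o.p.,*

*(a) $J_k(f,z)$ has at most $d$ eigenvalues below $\alpha_k/3$;*

*(b) $J_k(f,z)\succeq J_k(f,z^-)-o(\alpha_{k-1})I$.*

**Proof:** All probabilities are conditional on $f$. We use a consequence of Markov's inequality: if $0\le X\le c$ w.o.p. and $\mathbb EX^2\le n^{\mathcal O(1)}$, then any given conditional expectation of $X$ is at most $c+n^{-10}$ w.o.p.

*The matrix $H$.* Since $p_k$ is normalized, $-\mathbb E\,\partial_v^2g_k=\mathbb E(\partial_vg_k)^2$. The term $s=k$ dominates $\partial_vg_k$. Under $p_0$, the functions $\sin(R_kx)$ and $\sin(2R_kx)$ have squared norms $\frac12+o(1)$ and inner product $o(1)$. Hence $\|\mathbb EH-\frac12\alpha_kI\|=o(\alpha_k)$.

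The rows of $B$ have squared norm $\lesssim L/N$, by Lemma 3.2(c). So (F4) gives $\|H-\mathbb EH\|\lesssim(\alpha_k/\beta)\sqrt{L/N}\lesssim\beta^2\alpha_k$ w.o.p. The same bound then holds for the conditional expectations of $H$ given $z$ or $z^-$. By (3.4), it remains to study $\Gamma$.

*Part (a).* By Lemma 3.2(b), $M^{-1}\preceq(18n_0/\tau_k)I+\sum_{a\le d}w_aw_a^{\mathsf T}$ for some unit vectors $w_a$. Let $y=Bu$ be a unit vector. Since $\nabla^2U\succeq M/2$ and $|\nabla F_y|=\mathcal O(R_k)$, (F1) gives
$$u^{\mathsf T}\Gamma u\le\mathcal O(\ell^{-2})+2\sum_{a\le d}\mathbb E\big[(w_a\cdot\nabla F_y)^2\,\big|\,z\big].$$
The conditions $\mathbb E[w_a\cdot\nabla F_{Bu}\,|\,z]=0$ define a subspace of codimension at most $d$. On this subspace each summand is a variance, which by (F1) is $\lesssim\max_iy_i^2\lesssim L/N$. There we have $u^{\mathsf T}J_k(f,z)u\ge(\frac12-o(1))\alpha_k$, which proves (a).

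*Part (b).* Divide the steps between $\tau_{k-1}$ and $\tau_k$ into at most $1/\beta$ blocks of length at most $\lceil\beta n\rceil$. Let $\Gamma$ and $\widetilde\Gamma$ be the covariance matrices at the start and end of a block. We claim that
$$\|\widetilde\Gamma-\Gamma\|\lesssim\beta\quad\text{w.o.p.}\tag{3.5}$$

Let $U,\widetilde U$ be the two potentials and $\mu,\tilde\mu$ the two means. Below, sums over $r$ range over the block. Lemma 3.2(a) gives $\|\sum_rb_rb_r^{\mathsf T}\|\lesssim\beta$. Both potentials therefore satisfy (3.3) with the matrix $M$ from the start of the block.

It follows that $\nabla U(x)=\nabla U(0)+Mx$ up to an error $\lesssim\beta|x|$, and likewise for $\widetilde U$. Each gradient has mean zero under its own law, and $\nabla\widetilde U(0)-\nabla U(0)=-\sum_r\sigma_rb_r$. W.o.p., $|x|$ and both of its posterior expectations are $\lesssim\sqrt N$. Hence, w.o.p.,
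$$|\tilde\mu-\mu-\zeta|\lesssim\beta\sqrt N,\qquad\text{where }\ \zeta=M^{-1}\sum_r(\sigma_r-b_r\cdot x)\,b_r .\tag{3.6}$$

Condition on a good $x$ and on the outcomes before the block. For fixed $w$, the sum $w\cdot\zeta$ is a martingale whose increments have predictable ranges. The squares of these ranges always sum to $\lesssim\beta|w|^2$. So $w\cdot\zeta$ is subgaussian with variance proxy $\lesssim\beta|w|^2$. In particular, $\max_i|\zeta_i|\lesssim\sqrt\beta$ w.o.p.

For a unit vector $y=Bu$, put
$$V(t)=\operatorname{Var}_\xi F_y(\mu+t\zeta+M^{-1/2}\xi,\,v).$$
By Lemma 3.4 and (3.6), $u^{\mathsf T}(\widetilde\Gamma-\Gamma)u$ equals $V(1)-V(0)$ up to an error $\lesssim\beta$. By (F1),
$$|V''(t)|=2\Big|\operatorname{Var}\Big(\sum_iy_i\zeta_i\varphi_i'\Big)+\operatorname{Cov}\Big(F_y,\sum_iy_i\zeta_i^2\varphi_i''\Big)\Big|\lesssim\max_i\zeta_i^2\lesssim\beta,$$
where $\varphi_i$ denotes $\varphi$ evaluated in coordinate $i$.

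The first derivative is $V'(0)=\sum_i\zeta_iy_ic_i$, with $c_i=2\operatorname{Cov}(F_y,\varphi_i')$ taken at $t=0$. The vector $c$ is determined before the block. Applying (F1) to linear combinations of the $\varphi'_i$ gives $|c|\lesssim1$.

By Lemma 3.2(c), the $L$ largest entries of $y$ have total squared size $\lesssim L/N$. They contribute $\lesssim\sqrt{\beta L/N}$ to $V'(0)$. Every other entry has $y_i^2\lesssim1/N$, so the remaining contribution is subgaussian with variance proxy $\lesssim\beta/N$. Thus $|V'(0)|\lesssim\sqrt{\beta L/N}\le\beta$ w.o.p., simultaneously for all $u$ in a $\frac14$-net of the sphere of size $9^L$. This proves (3.5).

Finally, the law of total variance gives $\mathbb E[\widetilde\Gamma-\Gamma\,|\,\text{past}]\preceq0$. (After an abort, use the covariance conditional on that abort.) Replace an increment by zero if the block aborts or violates (3.5). All covariances are $n^{\mathcal O(1)}$, so w.o.p. this changes each conditional mean by at most $n^{-10}$. Apply (F4) to the centered increments. There are at most $1/\beta$ of them, each of norm $\lesssim\beta$, so w.o.p. the total change in $\Gamma$ has largest eigenvalue $\lesssim\sqrt\beta$. Now use (3.4) and (3.1). ∎

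### 3.4. Induction over the Scales

**Proof (Theorem 3.1):** For $0\le k\le S$ we construct a point $\hat f_k$ and an orthogonal projector $\Pi_k$ of rank at most $d$. Both are functions of the transcript $z_k$ of length $\tau_k$. W.o.p. in model $k$, they satisfy

1. $|f-\hat f_k|^2\lesssim1+L/\alpha_k$,
2. $|\Pi_k(f-\hat f_k)|\lesssim1$,
3. $I+J_k(f,z_k)+\alpha_k\Pi_k\succeq(\alpha_k/5)I$.

For $k=0$ take $\hat f_0=0$ and $\Pi_0=0$.

Suppose the properties hold for $k-1$. By Lemma 3.3 they also hold w.o.p. in model $k$, and $J_{k-1}$ may be replaced by $J_k$ at a cost $o(1)$. Since $\alpha_{k-1}\le L$, property 1 gives a ball $\mathcal B$ around $\hat f_{k-1}$, of squared radius $\lesssim L/\alpha_{k-1}$, that contains $f$ w.o.p. Define
$$M_*=I+J_k(\hat f_{k-1},z_k)+\alpha_{k-1}\Pi_{k-1}.$$
Property 3 and Lemmas 3.5 and 3.6 show that, w.o.p.,
$$M_*\succeq\frac{\alpha_{k-1}}6I,\quad\text{and }M_*\text{ has at most }d\text{ eigenvalues below }\frac{\alpha_k}4.\tag{3.7}$$
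This event depends only on $z_k$. Let $\Pi_k$ project onto the $d$ lowest eigenvectors of $M_*$. Then $M_*+\alpha_k\Pi_k\succeq(\alpha_k/4)I$, and Lemma 3.5 gives property 3 for $k$.

For the other two properties, introduce an auxiliary observation $Y$. It equals $\Pi_{k-1}f$ plus independent Gaussian noise with covariance $\Pi_{k-1}/\alpha_{k-1}$. Fix a transcript $z_k$ satisfying (3.7). Given $z_k$, $Y=y$ and $f\in\mathcal B$, the vector $f$ has potential
$$\tfrac12|f|^2-\ln Z_k(f,z_k)+\tfrac12\alpha_{k-1}|\Pi_{k-1}f-y|^2$$
on $\mathcal B$. By Lemma 3.5 and (3.7), its Hessian is at least $M_*/2$ throughout $\mathcal B$, for every $y$.

Let $m(y)$ be the mean of this law. Applying (F1) along each eigenvector of $M_*$ gives, w.o.p.,
$$|f-m(Y)|^2\lesssim\operatorname{tr}M_*^{-1}\lesssim1+L/\alpha_k,\qquad|\Pi_k(f-m(Y))|\lesssim1.$$

It remains to remove $Y$. The derivative of $m$ is $\alpha_{k-1}\operatorname{Cov}(f)\Pi_{k-1}$, which has norm at most $12$ by (F1) and (3.7). Property 2 for $k-1$ gives $|Y-\Pi_{k-1}\hat f_{k-1}|\lesssim1$ w.o.p. Therefore
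$$\hat f_k=m(\Pi_{k-1}\hat f_{k-1})$$
is within $\lesssim1$ of $m(Y)$, and it satisfies properties 1 and 2.

There are $S=\mathcal O(1)$ steps, and $\alpha_S\ge L$. Take $\hat f=\hat f_S$. ∎

## 4. Applications

We now turn the mixed states of Theorem 3.1 into pure circuit outputs. We may assume $n=b2^b$ for an integer $b$. Other values are handled by padding with qubits in the state $|0\rangle$, whose outcomes a protocol can simulate itself. This changes $n$ by a constant factor.

### 4.1. Circuits with Nearly Invisible Phases

**Proposition 4.1.** *Fix $\eta$ as in Sec. 3 and an integer $q\ge1$. Let $m\le\lfloor L/q\rfloor^q$ be a positive multiple of $\lfloor L/q\rfloor$. For large $n$ there are $n$-qubit pure states $h_\theta$, $\theta\in\mathbb R^m$, with the following properties.*

*(a) Each has a circuit of size $n^{C_1}+\mathcal O(m\ell^2)$, where $C_1\ge1$ is an absolute constant.*

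*(b) For some $c=c(q)>0$, the infidelity of $h_\theta$ and $h_{\theta'}$ is at least $c|\theta-\theta'|^2$ whenever $|\theta-\theta'|\le c$.*

*(c) For every adaptive basis there is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\lesssim m/L$ such that the outcome laws satisfy*
$$1-\mathrm{BC}(P_\theta,P_{\theta'})\le(\theta-\theta')^{\mathsf T}\Sigma\,(\theta-\theta')\quad\text{for all }\theta,\theta'.$$

**Proof:** *Step 1: a short seed.* For good $x$, the state $\rho$ is the average of the following random *patterns*. Each qubit $j$ is independently marked with probability $3\kappa$. An unmarked qubit is maximally mixed. A marked qubit is an eigenstate of a uniformly random Pauli matrix $a\in\{1,2,3\}$, with an eigenvalue of mean $(A_jx)_a/\kappa$. W.o.p., at most $w=\lceil6\kappa n\rceil$ qubits are marked.

We can sample $f$, $x$ and the first $w$ marks from $\mathcal O(N+w)$ uniform real numbers. We use quantile functions for $f$ and $x$, and geometric gaps for the marked positions. Round each uniform number to the midpoint of a dyadic cell, using $\mathcal O(\log n)$ bits, and compute to $\mathcal O(\log n)$ bits.

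The quantile maps are $n^{\mathcal O(1)}$-Lipschitz on $[n^{-4},1-n^{-4}]$, also in the parameter $v_i$. The exponent is absolute because $\omega_S\le n$. A discrete choice changes only if a uniform number is close to its threshold. With enough bits, the rounded and exact patterns therefore agree except with probability $1/n$. Each step of the sampler is arithmetic or a table lookup on $\mathcal O(\log n)$ bits, and $(N+w)\log n=o(n)$.

We obtain a polynomial-size classical circuit that maps a uniform seed $s\in\{0,1\}^{n/2}$ to a pattern $\rho_s$ with at most $w$ marks. Let it also output $\mathcal O(\log n)$-bit numbers $u_1,\dots,u_L\in[-1,1]$ which, except with probability $1/n$, are all within $1/n$ of $\sin f_1,\dots,\sin f_L$. With symmetric rounding, the $u_i$ are independent and symmetric, and $\mathbb Eu_i^2\ge0.4$.

Let $z$ consist of the first $\tau=\lfloor n/\ell^2\rfloor$ outcomes of any adaptive basis applied to $\rho_s$. Estimating $u_i$ by $\sin\hat f_i$, Theorem 3.1 gives
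$$\sum_{i\le L}\mathbb E\operatorname{Var}(u_i\,|\,z)\lesssim1.\tag{4.1}$$

*Step 2: the phases.* Choose $q$ disjoint groups of $L'=\lfloor L/q\rfloor$ indices, each identified with $\mathbb Z_{L'}$. Consider the sets that contain one index from each group. Let $\mathcal A$ be a union of $m/L'$ orbits of such sets under simultaneous cyclic shifts. Then $|\mathcal A|=m$, and every index lies in at most $m/L'$ members. Put
$$u_a=\prod_{i\in a}u_i,\qquad\Phi_\theta(s)=\sum_{a\in\mathcal A}\theta_au_a,\qquad\Sigma=\mathbb E\operatorname{Cov}\big((u_a)_{a\in\mathcal A}\,\big|\,z\big).$$
Estimating $u_a$ by $\prod_{i\in a}\mathbb E[u_i|z]$ shows that $\operatorname{Var}(u_a|z)\le q\sum_{i\in a}\operatorname{Var}(u_i|z)$. By (4.1), $\operatorname{tr}\Sigma\lesssim m/L$.

*Step 3: the states.* We use a quantum Reed–Solomon code (Grassl et al. 1999). The evaluations of polynomials of degree below $\frac34\,2^b$ on $\mathbb F_{2^b}$ form a code that contains its dual and has distance greater than $2^b/4$. Expanding it in a self-dual binary basis gives a CSS code with $n/2$ logical qubits. Every nonidentity Pauli operator of weight at most $2^b/4$ anticommutes with some stabilizer. Hence the encoded basis states satisfy
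$$\langle\bar s|O|\bar s'\rangle=\delta_{ss'}\,2^{-n}\operatorname{tr}O\tag{4.2}$$
for every operator $O$ supported on at most $2^b/4$ qubits. Note that $\tau+2w\le2^b/4$ for large $n$.

Let $E_s=\prod_j(I+\pi_j)/\sqrt2$, where $j$ runs over the marks of $\rho_s$ and $\pi_j$ is the signed Pauli matrix that stabilizes the marked qubit. Then $2^{-n}E_sE_s^\dagger=\rho_s$. Define
$$|h_\theta\rangle=2^{-n/4}\sum_se^{i\Phi_\theta(s)}E_s|\bar s\rangle .$$
Let $O_z$ be the projector onto the first $\tau$ outcomes $z$, and let $P(z)$ be their probability in Step 1. Applying (4.2) to $E_s^\dagger O_zE_{s'}$ gives
$$\langle h_{\theta'}|O_z|h_\theta\rangle=P(z)\,\mathbb E[e^{iX}\,|\,z],\qquad X=\Phi_\theta-\Phi_{\theta'}.\tag{4.3}$$
Summing over $z$ gives $\langle h_{\theta'}|h_\theta\rangle=\mathbb Ee^{iX}$. In particular, the states are normalized.

*Step 4: the three properties.* The full measurement refines the projectors $O_z$. By Cauchy–Schwarz and (4.3),
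$$\mathrm{BC}(P_\theta,P_{\theta'})\ge\sum_zP(z)\,\big|\mathbb E[e^{iX}|z]\big|\ge1-\tfrac12\,\mathbb E\operatorname{Var}(X|z).$$
This proves (c).

The $u_a$ are centered and orthogonal, so $\mathbb EX^2\ge0.4^q|\theta-\theta'|^2$. Conditional on the $|u_i|$, the variable $X$ is a polynomial of degree $q$ in uniform signs. Bonami's inequality (see O'Donnell 2014) gives $\mathbb EX^4\le9^q|\theta-\theta'|^4$. With an independent copy $X'$,
$$|\mathbb Ee^{iX}|^2=\mathbb E\cos(X-X')\le1-\mathbb EX^2+\mathbb EX^4 .$$
This proves (b).

For (a), prepare the uniform superposition of seeds and run the sampler reversibly. Each phase $e^{i\theta_au_a}$ costs $\mathcal O(\ell^2)$ gates. For each mark, prepare a label register in the signed superposition of the two terms of $(I+\pi_j)/\sqrt2$. Uncompute the sampler, encode $s$, and apply the Pauli operator named by the labels.

This operator has weight at most $w$, so Reed–Solomon decoding recovers it from the syndrome in polynomial time. Running the decoder reversibly clears the labels and leaves exactly $h_\theta$. ∎

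### 4.2. Certification of Circuit Outputs

**Theorem 4.2.** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. For every $\eta>0$ and all large $n$, there is an $n$-qubit state $h$ with a circuit of size $n^{C_0}$ for which the statement below holds whenever $0<\varepsilon\le\varepsilon_0$.*

*If a single-qubit protocol accepts $h$ with probability at least $2/3$, and rejects every pure state of infidelity at least $\varepsilon$ from $h$ with probability at least $2/3$, then it uses at least $n^{1-\eta}/\varepsilon$ copies.*

**Proof:** We may assume $\eta\le9/100$. Apply Proposition 4.1 with $\eta/9$ in place of $\eta$, with $q=1$ and $m=L$. Take $h=h_0$ and $C_0=C_1+1$.

Let $\theta$ be uniform in $\{\pm\vartheta\}^m$, where $m\vartheta^2=100\varepsilon/c$. By (b), every $h_\theta$ must be rejected. The laws of the complete record under $h_0$ and $h_\theta$ are therefore at distance at least $1/3$.

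For any adaptive basis, (c) gives
$$\mathbb E_\theta\big[1-\mathrm{BC}(P_0,P_\theta)\big]\le\vartheta^2\operatorname{tr}\Sigma\lesssim\varepsilon/L .$$
Under $h_0$, the bases chosen by the protocol do not depend on $\theta$. Averaging Lemma 2.1 over $\theta$ therefore gives $T\gtrsim L/\varepsilon$. Since $L=\lfloor n^{1-8\eta/9}\rfloor$, the theorem follows. ∎

Together with the upper bound of Gupta, He and O'Donnell, this shows that the worst-case copy complexity of certification by single-qubit protocols is $n^{1-o(1)}/\varepsilon$.

### 4.3. Learnability of Circuit Outputs

A protocol *learns* a class of pure states if, for every member, it outputs a description of a state within infidelity $\varepsilon$ with probability at least $2/3$.

**Theorem 4.3.** *Fix $\eta>0$ and $C\ge C_0$. There is $\varepsilon_1=\varepsilon_1(C)>0$ such that the following holds for all large $n$, all $n^{C_0}\le\gamma\le n^C$ and all $0<\varepsilon\le\varepsilon_1$. The least number $T$ of copies with which a single-qubit protocol learns the $n$-qubit states with circuits of size $\gamma$ satisfies*
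$$\frac{n^{1-\eta}\,\gamma}\varepsilon\le T\le\mathcal O\!\left(\frac{n\gamma\log(\gamma/\varepsilon)}\varepsilon\right).$$

**Proof:** The upper bound is proved in the Appendix. For the lower bound, again assume $\eta\le9/100$ and apply Proposition 4.1 with $\eta/9$. Take $q=\lceil2C\rceil$ and an admissible $m$ between $\gamma/(2\ell^3)$ and $\gamma/\ell^3$. By (a), every $h_\theta$ has a circuit of size $\gamma$.

Let $\theta$ be uniform in $\{\pm\vartheta\}^m$, with $m\vartheta^2=100\varepsilon/c$. Round the learner's output to a nearest $h_{\hat\theta}$ from this family in trace distance. When the learner succeeds, $h_{\hat\theta}$ and $h_\theta$ have infidelity at most $4\varepsilon$. By (b), $\hat\theta$ and $\theta$ then differ in at most $m/100$ coordinates. The expected fraction of wrong coordinates is thus at most $0.34$.

We now follow Assouad (1983). Let $\theta^{(a)}$ be $\theta$ with coordinate $a$ negated. That coordinate is estimated wrongly with probability at least $(1-\mathbb E_\theta\mathrm{TV})/2$, where $\mathrm{TV}$ compares the records under $\theta$ and $\theta^{(a)}$. So the average of $\mathrm{TV}$ over $\theta$ and $a$ is at least $0.32$.

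On the other hand, for every adaptive basis and every $\theta$, (c) gives
$$\frac1m\sum_a\big[1-\mathrm{BC}(P_\theta,P_{\theta^{(a)}})\big]\le\frac{4\vartheta^2}m\operatorname{tr}\Sigma\lesssim\frac\varepsilon{mL}.$$
Averaging Lemma 2.1 gives $T\gtrsim mL/\varepsilon$, which proves the claim. ∎

## 5. Open Problems

Our bounds leave a factor $n^{o(1)}$. Is the complexity of certification exactly of order $n/\varepsilon$?

The hard circuits contain a sampler and a decoder. Does the same overhead occur for circuits of nearly linear size, or of logarithmic depth?

The proof concerns projective measurements in which each qubit is measured once. Does the bound $n^{1-o(1)}$ persist for general local operations with classical communication, or for arbitrary separable measurements?

## References

- Aaronson S (2007). The learnability of quantum states. Proc. R. Soc. A 463.
- Assouad P (1983). Deux remarques sur l'estimation. C. R. Acad. Sci. Paris 296.
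- Bakry D, Gentil I, Ledoux M (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Caffarelli LA (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. Commun. Math. Phys. 214.
- Cao Y, Bai G (2026). Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742.
- Caro MC, Datta I (2020). Pseudo-dimension of quantum circuits. arXiv:2002.01490.
- Chewi S, Pooladian A-A (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. C. R. Math. 361.
- Coladangelo A, Li J, Slote J, Wu E (2026). The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. arXiv:2602.11616.
- Davidson KR, Szarek SJ (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.
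- Eldan R (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23.
- Grassl M, Geiselmann W, Beth T (1999). Quantum Reed–Solomon codes. AAECC-13.
- Grewal S, Gupta M, He W, Sen A, Singhal M (2026). Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.
- Gupta M, He W, O'Donnell R (2025). Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.
- Huang H-Y, Preskill J, Soleimanifar M (2024). Certifying almost all quantum states with few single-qubit measurements. FOCS.
- Kitaev AY (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- O'Donnell R (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Tropp JA (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12.
- Walgate J, Short AJ, Hardy L, Vedral V (2000). Local distinguishability of multipartite orthogonal quantum states. Phys. Rev. Lett. 85.
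- Zhao H, Lewis L, Kannan I, Quek Y, Huang H-Y, Caro MC (2024). Learning quantum states and unitaries of bounded gate complexity. PRX Quantum 5; arXiv:2310.19882.

## Appendix A. Proof of the Upper Bound in Theorem 4.3

We combine a variant of the measurement of Gupta, He and O'Donnell with Bayesian updating. The protocol is not computationally efficient.

Write $\Delta=1-\mathrm{BC}^2$. For a two-stage experiment, Cauchy–Schwarz shows that $\Delta$ is at least the average of its conditional value in the second stage, under either first-stage law. The conditional value is taken to be $1$ if the first outcome is impossible under the other law.

**Lemma A.1.** *For every $n$-qubit density matrix $\rho$ there is a random adaptive basis such that, for every pure state $\psi$, the joint laws of basis and outcome satisfy*
$$\Delta(P_\psi,P_\rho)\ge\frac{1-\langle\psi|\rho|\psi\rangle}{54n}.$$

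**Proof:** *One qubit.* Choose coordinates with $\rho=\operatorname{diag}(\cos^2t,\sin^2t)$, $0\le t\le\pi/4$, and write $|\langle1|\psi\rangle|=\sin s$, $0\le s\le\pi/2$. Measure a random Pauli matrix. The three values of $\Delta$ sum to at least $\sin^2(s-t)+\sin^2s\cos^2s$.

The infidelity is $u^2+w^2$, where $u=\sin s\cos t$ and $w=\cos s\sin t$. We have $|u-w|=|\sin(s-t)|$ and $\min(u,w)\le\sin s\cos s$. Since $u^2+w^2\le3[(u-w)^2+\min(u,w)^2]$, we get $\Delta\ge(1-\langle\psi|\rho|\psi\rangle)/9$.

*Balancing.* Any two traceless Hermitian operators have zero diagonal in some adaptive basis with a prescribed order of the qubits. Measure the first qubit along an axis orthogonal to the Bloch vectors of their two one-qubit marginals, and recurse.

*The measurement.* Write $\rho=\lambda|h\rangle\langle h|+(1-\lambda)\sigma$, where $h$ is a top eigenvector and $\sigma$ is a state with $\sigma h=0$. Subscripts denote unnormalized conditional states, and hats denote normalization. Fix a basis that balances $\sigma-|h\rangle\langle h|$.

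Choose $k$ uniformly and measure qubits $1,\dots,k-1$ in this basis, with outcome $v$. Write $h_v=e_0\otimes a+e_1\otimes b$ in the basis prescribed for qubit $k$. Measure qubits $k+1,\dots,n$ in a basis that balances
$$|b|^2|a\rangle\langle a|-|a|^2|b\rangle\langle b|\qquad\text{and}\qquad\operatorname{tr}_k(\sigma_v-|h_v\rangle\langle h_v|).$$
Let $z$ denote all $n-1$ outcomes. The second condition gives $\hat\rho_z=\lambda|\hat h_z\rangle\langle\hat h_z|+(1-\lambda)\hat\sigma_z$. Apply the one-qubit procedure for $\hat\rho_z$ to qubit $k$.

Let $Q_k$ project onto the orthogonal complement of the vectors $|z\rangle\otimes h_z$. Let $\Pi_k$ project onto the span of the vectors $|v\rangle\otimes h_v$ with $v$ of length $k$. The range of $\Pi_k-\Pi_{k-1}$ is spanned by the vectors $|v\rangle\otimes(|b|^2e_0\otimes a-|a|^2e_1\otimes b)$ with $v$ of length $k-1$. By the first balancing condition, these lie in the range of $Q_k$. Also $Q_n=I-\Pi_{n-1}$. Hence $\sum_kQ_k\succeq I-|h\rangle\langle h|$.

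The infidelity of $\hat\psi_z$ and $\hat\rho_z$ is at least $\lambda(1-|\langle\hat h_z|\hat\psi_z\rangle|^2)$. It is also at least $\det\hat\rho_z\ge\lambda(1-\lambda)(1-\langle\hat h_z|\hat\sigma_z|\hat h_z\rangle)$. Averaging the first bound under $\psi$ and the second under $\rho$ gives
$$\Delta\ge\frac\lambda{9n}\max\{1-|\langle h|\psi\rangle|^2,\;1-\lambda\}.$$
This proves the lemma when $\lambda\ge1/3$.

If $\lambda<1/3$, first measure qubits in bases that are unbiased for the current conditional state, until its top eigenvalue reaches $1/3$. Each step at most doubles this eigenvalue, and at least one qubit remains. The preceding bound, with $\frac13\le\lambda<\frac23$, then gives $\Delta\ge2/(81n)$. ∎

Suppose first that $\psi$ belongs to a finite list $\mathcal N$. Start from the uniform prior, and at step $t$ apply Lemma A.1 to the posterior mean $\rho_t$. The Bayesian mixture assigns every record at least $1/|\mathcal N|$ times its true probability. By the chain rule, the expected conditional relative entropies sum to at most $\ln|\mathcal N|$. Relative entropy dominates $\Delta$, so
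$$\sum_{t\le T}\mathbb E\big[1-\langle\psi|\rho_t|\psi\rangle\big]\le54n\ln|\mathcal N| .$$
A posterior sample at a uniformly random time therefore has expected infidelity at most $54n\ln|\mathcal N|/T$.

A circuit of size $\gamma\ge n$ involves at most $3\gamma$ qubits. Discretizing its gates gives a net with trace-distance accuracy $1/(100\sqrt T)$ and $\ln|\mathcal N|=\mathcal O(\gamma\log(\gamma T))$. Replacing the unknown state by a nearest net element changes the law of the record by at most $1/100$. By Markov's inequality and the triangle inequality, $T=\mathcal O(n\gamma\log(\gamma/\varepsilon)/\varepsilon)$ copies suffice. ∎
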